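# Preserving Norms on a Fractal: Vanishing and Exploding Inputs of Deep GELU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an infinitely wide, bias-free network with Gaussian error linear units (GELU), each weight variance between 2 and 4 preserves the norm of the inputs on exactly one sphere. We ask which inputs keep their norm when every layer is finite. Firstly, we consider infinitely deep random networks on $\mathbb R^d$ whose widths may grow barely faster than the logarithm of the layer index. Whenever some input explodes, the inputs whose norm stays bounded away from zero and infinity almost surely form a set of Hausdorff dimension

$$d-\min\{1,\;2\log\lambda_1/\log\lambda_3\},$$

where $\lambda_1$ and $\lambda_3$ are eigenvalues of the linearised kernel map. This dimension is not an integer exactly when the sphere's radius exceeds a threshold, approximately $2.07$. Secondly, above the threshold and at large constant width, the output norm oscillates exponentially often in the depth as an input is rescaled. At infinite width it is monotone.

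## 1 Background — Norm preservation in infinitely wide networks

Wide random networks are described by iterated kernels (Neal 1995; Lee et al. 2018). This section recalls the GELU case and fixes notation. Let $\psi(z)=z\Phi(z)$, where $\Phi$ is the standard Gaussian CDF. Given widths $n_1,n_2,\dots$ and $n_0=d$, let $W_l\in\mathbb R^{n_l\times n_{l-1}}$ be independent matrices with iid $\mathcal N(0,1)$ entries. For $x\in\mathbb R^d$, set

$$h_0(x)=\sigma x,\qquad h_l(x)=\frac{\sigma}{\sqrt{n_l}}\,\psi\big(W_lh_{l-1}(x)\big),\qquad q_l(x)=\|h_l(x)\|^2 .$$

Let $G,G'$ be independent standard Gaussians, and put $Y=\sqrt q\,G$ and $Y'=\sqrt{q'}(\rho G+\sqrt{1-\rho^2}\,G')$. At infinite width, a layer updates the squared norms $q,q'$ and the cosine $\rho$ of two signals by

$$\mathbf g(q,q',\rho)=\left(\sigma^2\mathbb E\psi^2(Y),\ \sigma^2\mathbb E\psi^2(Y'),\ \frac{\mathbb E[\psi(Y)\psi(Y')]}{\sqrt{\mathbb E\psi^2(Y)\,\mathbb E\psi^2(Y')}}\right).\tag{1}$$

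Tsuchida et al. (2021) evaluate this map in closed form. Its first component is $g(q)=\sigma^2q\,r(q)$, where

$$r(q)=\frac14+\frac1{2\pi}\sin^{-1}\frac q{1+q}+\frac{q}{\pi(1+q)\sqrt{1+2q}},\qquad r'(q)=\frac{3+5q}{2\pi(1+q)^2(1+2q)^{3/2}}.\tag{2}$$

Thus $r$ increases from $1/4$ to $1/2$. We assume throughout that $2<\sigma^2<4$, so $g$ has a unique positive fixed point $q_*=s_*^2$. Then $\sigma$ is their norm-preserving initialisation for inputs of norm $R_*=s_*/\sigma$. Signals vanish inside the sphere $\|x\|=R_*$ and explode outside it.

In their notation, the eigenvalues of the Jacobian of $\mathbf g$ at $(q_*,q_*,1)$ are

$$\lambda_1=\lambda_2=g'(q_*),\qquad \lambda_3=\sigma^2\,\mathbb E\,\psi'(s_*G)^2 .$$

Both exceed 1 (Proposition 4).

**Definition 1.** The *vanishing*, *exploding* and *preserved* sets of a network are

$$\mathcal V=\{x:q_l(x)\to0\},\qquad \mathcal E=\{x:q_l(x)\to\infty\},\qquad \mathcal P=\{x:0<\inf_lq_l(x)\le\sup_lq_l(x)<\infty\}.$$

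We write $\mathcal P_\partial=\mathcal P\cap\overline{\mathcal V}\cap\overline{\mathcal E}$ for the preserved inputs on the common boundary of $\mathcal V$ and $\mathcal E$.

## 2 Contributions and motivation

We make two contributions.

1. We find the almost sure Hausdorff dimension of $\mathcal P$ in a network with finite layers, and locate the transition from integer to fractional dimension (Theorem 2 and Proposition 4).
2. We show that the same mechanism acts at large constant width, up to depths exponential in the width (Theorem 5).

### 2.1 Motivation for studying the preserved set

Tsuchida et al. (2021) observe that no single weight variance preserves every norm in a GELU network. Separately, they observe that the normalised GELU kernel is not a contraction. At infinite width the second fact cannot affect the first, because norms evolve independently of angles.

In finite layers the two interact. Every layer perturbs the norm slightly, and $\lambda_1>1$ amplifies the perturbation. Since $\lambda_3>1$, nearby inputs eventually separate and receive different perturbations. Deeper layers therefore deform the sphere on finer scales.

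### 2.2 Fractals in random networks

Di Lillo et al. (2025) prove that infinitely wide networks have fractal level sets when the activation is irregular, as the Heaviside function is. For smooth activations their level sets have finite volume at every depth. At finite width, Sohl-Dickstein (2024) and D'Inverno et al. (2025) observe fractal boundaries in hyperparameter space and estimate their dimensions numerically. We know of no earlier proof of a fractional dimension formula for a random network with finite layers and a smooth activation.

## 3 The dimension of the preserved set

We assume that, for some constant $C_0$,

$$(n_l)_{l\ge1}\text{ is nondecreasing},\qquad n_{2l}\le C_0n_l,\qquad n_l/\log l\to\infty.\tag{W}$$

Examples are $n_l=1000+\lceil\log^2l\rceil$ and $n_l=\lceil l^a\rceil$ for any $a>0$. Define

$$\Lambda=\max\{\lambda_1,\sqrt{\lambda_3}\},\qquad \alpha=\frac{\log\lambda_1}{\log\Lambda}=\min\Big\{1,\frac{2\log\lambda_1}{\log\lambda_3}\Big\}.$$

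Throughout, $\dim$ denotes Hausdorff dimension, and rays start at the origin.

**Theorem 2.** Let $d\ge1$ and assume (W).

(a) Almost surely, $\dim\mathcal P\le d-\alpha$.

(b) Almost surely on the event $\mathcal E\neq\emptyset$,
$$\dim\mathcal P=\dim\mathcal P_\partial=d-\alpha .$$

(c) Fix a ray $\mathcal R$. Almost surely on the event $\mathcal E\cap\mathcal R\ne\emptyset$, the sets $\mathcal P\cap\mathcal R$ and $\mathcal P_\partial\cap\mathcal R$ are nonempty and have dimension $1-\alpha$.

The events in (b) and (c) have probability at least $\prod_{l\ge1}(1-2^{-n_l})>0$.

The proof occupies Appendices B–E. When $\alpha<1$, part (c) shows that $\mathcal P$ is not even a graph over the sphere. A single direction carries uncountably many preserved norms.

Some growth of the widths is necessary.

**Proposition 3.** If the widths are bounded, then $\mathcal P=\mathcal E=\emptyset$ almost surely. If $\sum_l2^{-n_l}=\infty$, then $\mathcal E$ almost surely has Lebesgue measure zero.

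This is the dying-ReLU mechanism (Lu et al. 2020) adapted to the GELU. The proof is in Appendix A.

## 4 Dimension analysis

### 4.1 Warm-up — one tangent vector

Take a signal $h$ with $\|h\|^2=q_*$ and a tangent vector $v$. Let $a$ and $b$ be the squared lengths of the components of $v$ parallel and perpendicular to $h$. A row of weights sends $(h,v)$ to $(s_*G,\ \pm\sqrt a\,G+\sqrt b\,G')$. The images $h',v'$ under one layer therefore satisfy

$$\mathbb E\langle h',v'\rangle=\lambda_1\langle h,v\rangle,\qquad \mathbb E\|v'\|^2=\sigma^2\mathbb E[G^2\psi'(s_*G)^2]\,a+\lambda_3b .$$

At infinite width this gives

$$a'=\lambda_1^2a,\qquad b'=\beta a+\lambda_3b,\qquad \beta=\sigma^2\mathbb E[G^2\psi'(s_*G)^2]-\lambda_1^2.\tag{3}$$

We have $\lambda_1=\sigma^2\mathbb E[G\psi(s_*G)\psi'(s_*G)]/s_*$, and $z\psi'(z)$ is not proportional to $\psi(z)$. Hence $\beta>0$ by Cauchy–Schwarz. Even a radial perturbation acquires a perpendicular component, and every direction is eventually stretched at rate $\Lambda$.

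Informally, depth $L$ resolves a bounded set of inputs into $\Lambda^{dL}$ cells. Each cell stays near $q_*$ with probability about $\lambda_1^{-L}$. This suggests the dimension $d-\alpha$.

### 4.2 General dimension analysis

The upper bound makes this count rigorous (Appendix C).

The lower bound is harder, because all cells share the same weights and remain correlated. When $n_l\ll l$, there are too many cells for a union bound over the concentration estimates. Condition (W) also allows $\sum1/n_l=\infty$, the regime in which finite-width fluctuations accumulate (Hanin and Rolnick 2018).

We follow *crossings*, which are segments of a ray along which $q_l$ passes between $q_*/2$ and $3q_*/2$. The argument has four steps.

1. By the intermediate value theorem, a crossing persists to the next layer with overwhelming probability.
2. If $\alpha<1$, a second moment bound shows that a crossing multiplies at nearly the rate $\sqrt{\lambda_3}/\lambda_1$ over a short run of layers, with probability bounded below.
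3. Comparing runs of different lengths raises this probability to $1-o(1)$.
4. A random nested sequence of crossings defines a measure on $\mathcal P_\partial$ of the required dimension.

### 4.3 The transition

**Proposition 4.** The eigenvalues are

$$\lambda_3=1+\frac{\sigma^2q_*}{2\pi(1+2q_*)^{3/2}},\qquad \lambda_1=1+\frac{3+5q_*}{(1+q_*)^2}\,(\lambda_3-1).$$

There is a radius $R_c\in(0,\infty)$ such that $\alpha<1$ if and only if $R_*>R_c$. As $R_*\to\infty$, we have $\sigma\to\sqrt2$ and $\alpha\sim5/R_*^2$.

The proof is in Appendix A.

**Examples.** Evaluating these formulas gives $R_c\approx2.07$, which corresponds to $\sigma\approx1.423$, and the following rounded values.

| $R_*$ | $\lambda_1$ | $\lambda_3$ | $d-\alpha$ |
|---|---|---|---|
| 1 | 1.084 | 1.060 | $d-1$ |
| 3 | 1.0065 | 1.0255 | $d-0.52$ |
| 5 | 1.0015 | 1.0157 | $d-0.20$ |
| 10 | 1.0002 | 1.0079 | $d-0.05$ |

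Tsuchida et al. (2021) plot kernels at radii $0.5$, $1$ and $5$, so their examples lie on both sides of the transition. As $\sigma$ approaches the He value $\sqrt2$, the dimension approaches $d$.

## 5 Extension to constant width

At constant width the preserved set is empty, by Proposition 3. Its fine structure nevertheless develops over exponentially many layers.

**Theorem 5.** Suppose $\alpha<1$. There is $c>0$ with the following property. Let every width equal $n$, let $\log^9n\le L\le e^{cn}$, and fix a ray and $\varepsilon>0$. With probability tending to 1 as $n\to\infty$, the function $q_L$ crosses the interval $[q_*/2,3q_*/2]$ at least

$$\big(\sqrt{\lambda_3}/\lambda_1\big)^{(1-\varepsilon)L}$$

times along the ray.

The proof is in Appendix D. The infinite-width kernel crosses this interval exactly once at every depth, because $g$ is increasing.

## 6 Discussion and conclusion

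Two eigenvalues of the infinite-width kernel map determine the dimension of the preserved set. Above the threshold, that dimension differs from the dimension of the sphere which the kernel itself preserves.

The role of $\lambda_3$ in separating order from chaos is due to Poole et al. (2016). Roberts, Yaida and Hanin (2022) call $\lambda_1$ and $\lambda_3$ the parallel and perpendicular susceptibilities, and discuss unstable GELU fixed points. Joudaki and Hofmann (2024) prove global convergence of normalised infinite-width kernels.

The form of our formula comes from the theory of transient chaos. Grebogi, Ott and Yorke (1983) show in a planar model that a basin boundary is rough when expansion along it exceeds expansion across it. Kantz and Grassberger (1985) identify codimension with an escape rate divided by a Lyapunov exponent, and Bódai and Lucarini (2020) argue for this relation for rough boundaries in high dimension. Rigorous formulas for random maps, such as that of Bogenschütz and Ochs (1999), concern uniformly expanding conformal systems. Network layers are neither uniformly expanding nor conformal, and Theorem 2 establishes the relation for them directly.

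Our results have three limitations. They are asymptotic, and since both eigenvalues are close to 1, corrections of order $1/n$ like those computed by Caesar (2026) may matter at practical widths. They bound the dimension of the whole boundary $\overline{\mathcal V}\cap\overline{\mathcal E}$ only from below. Finally, they do not determine $\dim\mathcal P$ for unbounded widths of order $\log l$ or less.

## A Proofs of Propositions 3 and 4

*Proof of Proposition 3.* Suppose the widths are bounded. Since $\psi\ge-1$, every entry of $h_{l-1}(x)$ is at least $-\sigma$ for $l\ge2$. If all entries of $W_l$ lie in $[-1,0]$, the entries of $W_lh_{l-1}(x)$ are bounded above, so $\sup_x\|h_l(x)\|\le C$. If also $\|W_{l+1}\|\le\varepsilon$, then $\sup_xq_{l+1}(x)\le C\varepsilon^2$. Along even $l$ these events are independent, with probabilities bounded below. Hence $\liminf_l\sup_xq_l(x)=0$ almost surely.

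For the second claim, fix $x$. All entries of $W_lh_{l-1}(x)$ are nonpositive with conditional probability at least $2^{-n_l}$, and then $q_l(x)\le\sigma^2$. By the conditional Borel–Cantelli lemma this happens infinitely often. Fubini's theorem finishes the proof. ∎

*Proof of Proposition 4.* Let $Y=s_*G$ and $\phi=\Phi'$. Gaussian integration by parts gives

$$r(q_*)=\mathbb E[Y^2\Phi(Y)^2]/q_*=\mathbb E[\Phi(Y)^2+2Y\Phi(Y)\phi(Y)].$$

Since $\psi'=\Phi+z\phi$ and $\sigma^2r(q_*)=1$, we obtain $\lambda_3-1=\sigma^2\mathbb E[Y^2\phi(Y)^2]$. This Gaussian integral has the stated value. The formula for $\lambda_1=1+\sigma^2q_*r'(q_*)$ follows from (2).

Put $\tau=\lambda_3-1$ and $f=(3+5q_*)/(1+q_*)^2$. Then $\lambda_3>\lambda_1^2$ is equivalent to $2f+\tau f^2<1$. This fails for $q_*\le1$, where $f\ge2$. For $q_*\ge1$, both $f$ and $\tau$ decrease to zero, using $\sigma^2=1/r(q_*)$. As $R_*^2=q_*r(q_*)$ is increasing, there is a single threshold. Finally, $\alpha\sim2f\sim10/q_*\sim5/R_*^2$. ∎

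## B Estimates for short runs

Put $u_k=q_k-q_*$ and $\eta=q_*/2$. The *window* is the interval $[q_*-\eta,q_*+\eta]$. Fix a compact interval $J\subset(0,\infty)$ with the window in its interior. Since $g(q)-q$ has the sign of $q-q_*$, and $\lambda_1>1$,

$$\inf_{q\in J\setminus\{q_*\}}\frac{g(q)-q_*}{q-q_*}>1.\tag{B1}$$

A *run* is a sequence of consecutive layers with widths in $[n,C_0n]$. We renumber so that its input is layer 0, and condition on everything up to that layer. Inputs may be chosen using this information. Let $\mathcal F_k$ denote the information up to layer $k$, and set

$$\ell=\log n,\qquad K=\lceil\ell^2\rceil .$$

Estimates for runs hold for large $n$, uniformly over runs and initial states. Positive constants $c,C$ may change between lines and depend only on fixed parameters.

### B.1 Concentration and escape

For inputs $x,y$, write $D_k=\|h_k(x)-h_k(y)\|$ and $\Delta_k=q_k(x)-q_k(y)$, and let $\rho_k$ be the cosine between the two signals.

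Given $\mathcal F_k$, each of $q_{k+1}(x)$, $D_{k+1}^2$ and $\Delta_{k+1}$ is an average of iid subexponential variables, because $\psi$ is Lipschitz and $\psi(0)=0$. Let $0<\epsilon\le1$. By Bernstein's inequality, outside probability $C\exp(-cn_{k+1}\epsilon^2)$ they differ from their conditional means by at most

$$\epsilon q_k(x),\qquad \epsilon D_k^2,\qquad \epsilon D_k\big(\|h_k(x)\|+\|h_k(y)\|\big),\tag{B2}$$

respectively, and likewise for $q_{k+1}(y)$.

**Lemma 6 (Escape).**

(a) Outside conditional probability $Ce^{-cn_{k+1}}$, $u_k\ge\eta$ implies $q_{k+1}\ge(1+c)q_k$, and $u_k\le-\eta$ implies $q_{k+1}\le(1-c)q_k$.

(b) Consider a run of length at most $\ell^{10}$ with $|u_0|\ge n^{-1/2}$. With probability at least $1-C/(nu_0^2)-o(1)$, we have $u_k/u_0\ge1$ throughout and $|u_k|>\eta$ for $k\ge K$.

*Proof.* When $|q-q_*|\ge\eta$, the ratio $g(q)/q$ is bounded away from 1. So (a) is (B2) with a small constant $\epsilon$.

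By (B1) and Chebyshev's inequality, there is $\theta>1$ such that, inside the window, $u_{k+1}/u_k\ge\theta$ fails with conditional probability at most $C/(nu_k^2)$. Up to the first failure these bounds decay geometrically, and so sum to at most $C/(nu_0^2)$. Without a failure the orbit leaves the window in $O(\ell)$ layers, after which (a) applies. ∎

### B.2 Typical layers and random maps

For the rest of this appendix, runs have length at most $m$, where

$$K\le m\le\ell^{10},\qquad \epsilon=mn^{-1/2}.$$

Note that $m\epsilon\to0$. An event is *negligible* if its probability is at most $e^{-cm^2}$. A union of $e^{O(m)}$ negligible events is negligible, and negligible probabilities are $o(\lambda_1^{-2m})$. A pair of inputs is *typical* if (B2) holds in every layer under consideration. This fails only on a negligible event.

In law, $(q_k(x),q_k(y),\rho_k)$ is an orbit of independent random maps $\mathbf T_k$. These are obtained by replacing the expectations in (1) with averages over $n_k$ samples of $(G,G')$. Write $T_k$ for the first component. Outside a negligible event that does not depend on the initial state, the maps are *regular*, meaning that:

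- $\mathbf T_k-\mathbf g=O(\epsilon)$ on $J^2\times[-1,1]$;
- the same holds for first derivatives where $|\rho|\le\bar\rho$, for a constant $\bar\rho<1$ fixed below.

To see this, use the coordinates $(q,q',\cos^{-1}\rho)$. The summands and their first derivatives are bounded by $C(G^2+G'^2)$, and their second derivatives by a polynomial in $G,G'$. Apply Bernstein's inequality on a grid of mesh $n^{-C}$, and interpolate on the event that all samples are at most $n$ in absolute value.

By (B1), there are $C_1\ge1$ and $\theta>1$ such that, for typical pairs and for regular maps,

$$q_k\in J,\quad |u_k|\ge C_1\epsilon\quad\Longrightarrow\quad u_{k+1}/u_k\ge\theta.\tag{B3}$$

Put $U=[q_*-C_1\epsilon,\,q_*+C_1\epsilon]$. Outside the window a typical orbit also moves away from $q_*$. So once a typical orbit leaves $U$, it never returns and never changes side.

Let $\kappa(\rho)$ be the third component of $\mathbf g(q_*,q_*,\rho)$. The Hermite expansion of $\psi(s_*\cdot)$ gives $\kappa(\rho)=\sum_jc_j\rho^j$, with $c_j\ge0$, $\kappa(1)=1$ and $\kappa'(1)=\lambda_3>1$. Also $c_0,c_1>0$, since $\mathbb E\psi(s_*G)>0$ and $\mathbb E\psi'(s_*G)=1/2$.

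By convexity, $\kappa$ has one fixed point in $(0,1)$, and its slope there is below 1. Fix $\bar\rho$ slightly above that point. Then $|\kappa'|\le\kappa'(\bar\rho)<1$ on $[-\bar\rho,\bar\rho]$, and $\kappa(\rho)<\rho$ on $[\bar\rho,1)$. Call a pair *separated* at layer $k$ if $|\rho_k|\le\bar\rho$.

While both norms lie in $U$, typical pairs and regular maps satisfy $\rho_{k+1}=\kappa(\rho_k)+o(1)$. Moreover $|\kappa(\rho)|\le\kappa(|\rho|)$, and $|\kappa|\le1-\min(c_0,c_1)$ on $[-1,0]$. This gives the following fact.

**(B4)** While both norms lie in $U$, a separated pair stays separated. A pair whose cosine is at most a fixed constant below 1 separates within a bounded number of layers.

### B.3 Survival probabilities

Let $\xi$ be either $q_0(x)$, or $(q_0(x),q_0(y))$ with $\rho_0\in[-\bar\rho,\bar\rho]$ held fixed. Its coordinates lie in $J$. Let $\Sigma_\xi$ be the covariance of a neuron's preactivations in layer 1, and let $\hat\Sigma$ be their empirical second moment.

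**Lemma 7 (Comparison).** Let $E$ be an event determined by the norms and cosines in layers $k\ge1$. Then

$$\mathbb P_\xi(E)\le C\operatorname*{avg}_{\|\xi'-\xi\|_\infty\le n^{-1/2}}\mathbb P_{\xi'}(E)+e^{-cn}.\tag{B5}$$

For each $R>0$ there is $c_R>0$ such that $\|\xi-\xi'\|_\infty\le Rn^{-1/2}$ implies

$$\mathbb P_\xi(E)\ge c_R\,\mathbb P_{\xi'}\big(E,\ \|\hat\Sigma-\Sigma_{\xi'}\|\le Rn^{-1/2}\big).\tag{B6}$$

*Proof.* Only the law of the first preactivations depends on $\xi$. Up to a constant, their log density is

$$-\tfrac{n_1}2\big[\log\det\Sigma_\xi+\operatorname{tr}(\Sigma_\xi^{-1}\hat\Sigma)\big].$$

Its gradient in $\xi$ is $O(n\|\hat\Sigma-\Sigma_\xi\|)$, and its Hessian is $O(n(1+\|\hat\Sigma\|))$. Taylor's theorem at $\xi'$ gives (B6).

Outside probability $e^{-cn}$ we have $\|\hat\Sigma\|\le C$. The average of the log density over the symmetric box is then within $C$ of its value at the centre, since the linear term cancels. Jensen's inequality gives (B5). ∎

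For $1\le j\le m$ and $n^{-1/2}\le w\le C_1\epsilon$, define

$$A_j^w(x)=\{|u_k(x)|\le\eta\text{ for }1\le k\le j,\ \ |u_j(x)|\le w\}.$$

We write $A_j(x)$ when $w=n^{-1/2}$.

**Lemma 8 (Survival).** In (a)–(c), suppose the initial norms lie in the window.

(a) $\mathbb P(A_j^w(x))\le C\sqrt n\,w\,\lambda_1^{-j}$.

(b) If $|u_0(x)|\le n^{-1/2}$, then $\mathbb P(A_j(x))\ge c\lambda_1^{-j}$.

(c) If $x,y$ are separated at layer 0, then $\mathbb P(A_j(x)\cap A_j(y))\le C\lambda_1^{-2j}$.

(d) $\mathbb P(q_k(x)\in J\text{ for }0\le k\le K)\le n^C\lambda_1^{-K}$.

*Proof.* Use the random maps, and discard the event that they are not regular.

(a) Let $S\subset J$ be the set of initial values whose orbits satisfy $A_j^w$. By (B3), these orbits stay in $U$, and $T_k(U)\supset U$. On $U$ we have $T_k'=\lambda_1+O(\epsilon)$. Pulling back $[q_*-w,q_*+w]$ and using $m\epsilon\to0$ shows that $S$ is an interval of length $(2+o(1))w\lambda_1^{-j}$. Fubini's theorem and (B5) give the bound.

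(b) Take $w=n^{-1/2}$ and a large constant $R$. By Lemma 6(b) and Chebyshev's inequality, the following hold together with probability at least $1/2$:

- the maps are regular;
- the two orbits starting at $u_0=\pm Rn^{-1/2}$ satisfy $u_k/u_0\ge1$ throughout;
- $|\hat\Sigma-\xi'|\le Rn^{-1/2}$ for every initial value $\xi'\in J$.

The last condition concerns a single random variable, as $\hat\Sigma/\xi'$ does not depend on $\xi'$. Monotonicity on $U$ then places $S$ within $Rn^{-1/2}$ of $q_*$. Integrate (B6), with $R+1$ in place of $R$, over these values of $\xi'$, and use the length of $S$.

(c) Take two orbits of $(\mathbf T_k)$ that have the same $\rho_0$ and both satisfy the event. By (B3) and (B4), they remain in the convex set $U^2\times[-\bar\rho,\bar\rho]$. Let $\delta^q_k$ be the sup-distance between their norm coordinates, and $\delta^\rho_k$ the distance between their cosines. Regularity and $\kappa'(\bar\rho)<1$ give

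$$\delta^q_{k+1}\ge(\lambda_1-C\epsilon)\delta^q_k-C\epsilon\,\delta^\rho_k,\qquad \delta^\rho_{k+1}\le C\delta^q_k+\delta^\rho_k .$$

The cone $\delta^\rho\le2C\delta^q/(\lambda_1-1)$ is therefore invariant for large $n$, and $\delta_0^\rho=0$. Hence $\delta_j^q\ge(1-o(1))\lambda_1^j\delta_0^q$. The admissible initial norms thus form a set of area at most $Cn^{-1}\lambda_1^{-2j}$. Apply (B5).

(d) Take $m=K$. By (B3), such an orbit stays in $U$ up to layer $K-O(\ell)$. Apply (a) with $w=C_1\epsilon$. ∎

### B.4 Nearby inputs

Here we assume $\lambda_3>\lambda_1^2$. Fix $\mu\in(\lambda_1,\sqrt{\lambda_3})$, and put

$$\gamma=\log\lambda_1/\log\mu<1,\qquad \chi=\log(\mu/\lambda_1)>0 .$$

**Lemma 9 (Separation).** Suppose $|u_0(x)|,|u_0(y)|\le n^{-1/2}$ and $t=|\Delta_0|>0$.

(a) Suppose that up to layer $j\le m$ the pair is typical and both norms lie in $U$. If the pair is not separated at layer $j$, then $\mu^jt\le C_2$ and $\lambda_1^jt\le C_2\epsilon$, for a constant $C_2$.

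(b) $\mathbb P(A_m(x)\cap A_m(y))\le Cm\lambda_1^{-2m}\min\{t^{-\gamma},\epsilon/t\}$.

*Proof.* (a) Set

$$a_k=(\|h_k(x)\|-\|h_k(y)\|)^2,\qquad b_k=D_k^2-a_k=2\|h_k(x)\|\,\|h_k(y)\|(1-\rho_k).$$

Since $|\Delta_k|\le CD_k$, (B2) gives

$$\Delta_{k+1}=\lambda_1\Delta_k+O(\epsilon D_k).\tag{B7}$$

Because $\psi''$ is bounded, Taylor's theorem and (B2) also give

$$D_{k+1}^2=(\lambda_1^2+\beta)a_k+\lambda_3b_k+O\big((D_k+\epsilon)D_k^2\big).$$

So $(a_k,b_k)$ obeys (3) up to errors of this order. Consequently there is $\delta_0>0$ such that

$$D_k\le\delta_0\quad\Longrightarrow\quad b_{k+1}\ge\mu^2b_k+\tfrac12\beta a_k\ge cD_k^2.$$

If $D_k>\delta_0$, then $\rho_k\le1-c$ because $a_k=O(\epsilon^2)$. By (B4), this can happen only for $k\ge j-C$. Iterating the last display up to layer $j-C$, where $b$ is bounded, gives $D_k\le C\mu^{k-j}$ for every $k\le j$.

The first claim follows from $t\le CD_0$. For the second, (B7) and $\mu>\lambda_1$ give

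$$\lambda_1^jt\le|\Delta_j|+C\epsilon\sum_{k<j}\lambda_1^{j-k-1}\mu^{k-j}\le C\epsilon .$$

(b) Let $j$ be the least positive integer that violates one of the two inequalities in (a). Then $\lambda_1^j\le C\min\{t^{-\gamma},\epsilon/t\}$. If $j\ge m$, Lemma 8(a) suffices.

Otherwise, apart from a negligible event, the event in question forces both norms to stay in $U$ and the pair to be separated at layer $j$. Apply Lemma 8(a) with $w=C_1\epsilon$ up to layer $j$, and Lemma 8(c) afterwards. This gives the bound $Cm\lambda_1^{-j}\lambda_1^{-2(m-j)}$. ∎

## C The upper bound

**Lemma 10 (Stretching).** Assume (W). Fix $l_0$, $J$, $\Lambda'>\Lambda$ and $0<\zeta<\sqrt{\min J}$. Let $B\subset\mathbb R^d$ be a deterministic ball of radius $(\Lambda')^{-L}$. The following fails with probability $O(e^{-ML})$ for every $M$, uniformly in $B$: if some $x\in B$ has $q_l(x)\in J$ for $l_0\le l\le L$, then $\operatorname{diam}h_l(B)\le\zeta$ for all these $l$.

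*Proof.* Let $J'=\{q:\operatorname{dist}(\sqrt q,\sqrt J)\le\zeta\}$, and fix $\Lambda''\in(\Lambda,\Lambda')$. For a signal $h$ with squared norm $q$, and a tangent vector $v$ with components $a,b$ as in §4.1, put

$$\mathsf N(h,v)=e^{-A|q-q_*|}\sqrt{a+\iota b}.$$

Choose $\iota\in(0,1)$ with $\lambda_1^2+\iota\beta<(\Lambda'')^2$. By (3) and continuity, when $q$ is near $q_*$ an infinitely wide layer multiplies $\sqrt{a+\iota b}$ by less than $\Lambda''$. By (B1), the exponential factor never increases on $J'$, and it shrinks by a factor $e^{-cA}$ outside that neighbourhood. For large $A$, an infinitely wide layer therefore multiplies $\mathsf N$ by a factor uniformly below $\Lambda''$ on $J'$.

In a finite layer, the Gram matrix of $(h',v')$ converges in probability to its mean as the width grows, uniformly over $q\in J'$ and unit $v$. Also $\mathsf N(h',v')\le\|v'\|$, and $\mathbb E\|v'\|^p\le C_p\|v\|^p$ for all $p\ge2$, at every width and every $h$. By uniform integrability, for each $p$ and all sufficiently large widths,

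$$\mathbb E\,\mathsf N(h',v')^p\le(\Lambda'')^p\,\mathsf N(h,v)^p\qquad(q\in J').$$

Let $E_k\in\mathcal F_{k-1}$ be the event that $q_l(B)\subset J'$ for $l_0\le l<k$. Iterate this bound, using $C_p$ for finitely many early layers and for the last layer. We obtain

$$\mathbb E\big[\|Dh_k(x)\|^p;E_k\big]\le C(\Lambda'')^{pk}\qquad(x\in B).$$

For $p>d$, Morrey's inequality gives

$$(\operatorname{diam}h_k(B))^p\le C(\Lambda')^{-pL}\operatorname{avg}_B\|Dh_k\|^p .$$

The constant does not depend on $n_k$, as one sees by projecting $h_k$ onto unit vectors.

If the assertion first fails at layer $k$, then $E_k$ holds. Markov's inequality bounds the total failure probability by $C(\Lambda''/\Lambda')^{pL}$, and $p$ is arbitrary. ∎

*Proof of Theorem 2(a).* By (W), $\log n_l=O(\log l)$. So for large $l$, the next $\log^{10}n_l$ layers form a run with $n=n_l$. Cutting the network into runs of length $K$ and applying Lemma 8(d) on $J'$ gives, uniformly in $x$,

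$$\mathbb P\big(q_l(x)\in J'\text{ for }l_0\le l\le L\big)\le\lambda_1^{-L+o(L)} .$$

Cover a bounded set by $O((\Lambda')^{dL})$ balls of radius $(\Lambda')^{-L}$. Suppose a ball meets $\{x:q_l(x)\in J\text{ for all }l\ge l_0\}$. Then its centre satisfies the displayed event, unless the exceptional event of Lemma 10 occurs. The expected number of such balls is thus at most $(\Lambda')^{dL}\lambda_1^{-L+o(L)}$.

By Fatou's lemma, this set almost surely has dimension at most $d-\log\lambda_1/\log\Lambda'$. Let $\Lambda'\downarrow\Lambda$, and take a countable union over bounded sets and intervals $J$. ∎

The restriction of the network to a line through the origin is a network with $d=1$. Hence also $\dim(\mathcal P\cap\mathcal R)\le1-\alpha$ almost surely.

## D Counting crossings

Fix a ray and identify it with $[0,\infty)$. A *crossing* at layer $k$ is a compact interval with $|u_k|<\eta$ in its interior, $u_k=\eta$ at one end and $u_k=-\eta$ at the other. Distinct crossings at one layer have disjoint interiors, and a bounded set contains finitely many.

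Let $I$ be a crossing at layer 0 of a run. A *descendant* of $I$ at layer $L$ is a crossing $I'\subset I$ at that layer on which $|u_k|\le\eta$ for all $0\le k\le L$. Let $N(I,L)$ be the number of descendants.

An input *rises* over $L$ layers if $u_k>-\eta$ for $1\le k\le L$ and $u_L>\eta$. It *falls* if the same holds for $-u$.

### D.1 Persistence

**Lemma 11.** Fix an interval $[x,y]$ at layer 0. Outside probability $CLe^{-cn}$, if one endpoint rises and the other falls, then $[x,y]$ contains a crossing at layer $L$ on which $|u_k|\le\eta$ for $1\le k\le L$. In particular, $\mathbb P(N(I,L)=0)\le CLe^{-cn}$.

*Proof.* We treat the case where $x$ falls and $y$ rises. The other case is symmetric.

Start with $[x_0,y_0]=[x,y]$. As long as $u_k(x_{k-1})<\eta$ and $u_k(y_{k-1})>-\eta$, define:

- $y_k$ as the first point of $[x_{k-1},y_{k-1}]$ with $u_k=\eta$, or $y_{k-1}$ if there is none;
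- $x_k$ as the last point of $[x_{k-1},y_k]$ with $u_k=-\eta$, or $x_{k-1}$ if there is none.

Then $|u_k|\le\eta$ on $[x_k,y_k]$. These endpoints are $\mathcal F_k$-measurable. By Lemma 6(a), we may assume that each endpoint with $u_k=\pm\eta$ has $\pm u_{k+1}>\eta$.

By induction the construction never stops, either $y_k=y$ or $u_k(y_k)=\eta$, and either $x_k=x$ or $u_k(x_k)=-\eta$. In all cases $u_L(x_{L-1})<-\eta$ and $u_L(y_{L-1})>\eta$, so $[x_L,y_L]$ is a crossing.

For the last claim, Lemma 6(a) shows that one endpoint of $I$ rises and the other falls, outside probability $CLe^{-cn}$. ∎

### D.2 Splitting with positive probability

In the rest of this appendix $\lambda_3>\lambda_1^2$, and $\mu,\gamma,\chi$ are as in §B.4.

**Lemma 12.** There is $p_0>0$ such that, for every crossing $I$ and $\ell^8\le L\le\ell^9$,

$$\mathbb P\big(N(I,L)\ge e^{\chi L-C\ell^7}\big)\ge p_0 .$$

*Proof.* We construct a test that takes $K$ layers and is passed with probability at least $c\ell^{-5}$. After a pass, many descendants appear with probability at least $c$. We then repeat the test until it is passed.

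Set $m=L-\lceil\ell^5\rceil K$, $M=\lfloor\mu^{m-K}\rfloor$ and $\delta=n^{-1/2}/M$. Traverse $I$ from the end where $u_0=-\eta$. For $0\le i\le M$, let $x_i$ be the first point with $u_0=i\delta$. These points are ordered along $I$. Put

$$H=\{1\le i\le M:A_K(x_i)\text{ holds}\},\qquad E_i=A_K(x_i)\cap A_m(x_i).$$

*Step 1: the first $K$ layers.* Lemma 8(b) gives $\mathbb E|H|\ge cM\lambda_1^{-K}$. Lemma 9(b), applied with run length $K$, gives

$$\mathbb E|H|^2\le CM\lambda_1^{-K}+CK\lambda_1^{-2K}\frac M\delta\int_0^{n^{-1/2}}\min\Big\{t^{-\gamma},\frac{K}{t\sqrt n}\Big\}\,dt .$$

Splitting the integral at $t=n^{-1/(2-2\gamma)}$ bounds it by $CK\ell n^{-1/2}$. Hence $\mathbb E|H|^2\le C\ell^5(M\lambda_1^{-K})^2$. By the Paley–Zygmund inequality, $|H|\ge cM\lambda_1^{-K}$ with probability at least $c\ell^{-5}$.

*Step 2: the test.* From now on, $\epsilon=mn^{-1/2}$. Call $(i,j)$ *near* if $|i-j|\delta\le C_2\mu^{-K}$, including the case $i=j$. Let

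$$Q=\sum_{(i,j)\text{ near}}\mathbb P(E_i\cap E_j\mid\mathcal F_K).$$

By Lemmas 8(a) and 9(b),

$$\mathbb EQ\le CM\lambda_1^{-m}+Cm\lambda_1^{-2m}\frac M\delta\,\mu^{-(1-\gamma)K}\le n^{-2}(M\lambda_1^{-m})^2.$$

The last inequality uses $m\gg K\gg\ell$. We say that $I$ *passes* if:

- $|H|\ge cM\lambda_1^{-K}$, with $c$ as in Step 1;
- $Q\le(M\lambda_1^{-m})^2$;
- all pairs $x_i,x_j$ are typical through layer $K$.

This event belongs to $\mathcal F_K$. By Markov's inequality and a union bound, it has probability at least $c\ell^{-5}$.

*Step 3: opposite fates.* Condition on $\mathcal F_K$, and suppose $I$ passes. Let $B_i\subset E_i$ be the event that, in addition, one of $x_{i-1},x_i$ rises and the other falls over $m+K$ layers. We claim that

$$\mathbb P(B_i\mid\mathcal F_K)\ge c\lambda_1^{K-m}\qquad(i\in H).\tag{D1}$$

By Lemma 8(b), with conditional probability at least $c\lambda_1^{K-m}$, the event $E_i$ holds and the pair $x_{i-1},x_i$ is typical through layer $m$. Condition on such a history, and suppose $u_m(x_{i-1})\ge0$. The other sign is treated in the same way. By (B3), $u_k(x_{i-1})\ge-C_1\epsilon$ for all $k\le m$. It remains to make $x_{i-1}$ rise and $x_i$ fall in the next $K$ layers. Let $R$ be a large constant.

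Suppose first that $u_m(x_{i-1})>C_1\epsilon$. Then $x_{i-1}$ rises with probability $1-o(1)$, by Lemma 6(b). If $q_m(x_i)$ were lowered by $Rn^{-1/2}$, then with probability at least $1/2$ the input $x_i$ would fall and the covariance condition in (B6) would hold. By (B6), $x_i$ falls with probability at least $c$ from its actual state.

Otherwise, both norms have stayed in $U$. Since $\mu^m\delta\ge\mu^Kn^{-1/2}\to\infty$, the pair is separated by Lemma 9(a). Now lower $q_m(x_i)$ and raise $q_m(x_{i-1})$, each by $Rn^{-1/2}$. From this state, both required outcomes and the covariance condition hold together with probability at least $1/2$. The two-input form of (B6) completes the proof of (D1).

*Step 4: many descendants.* Let $X=\sum_{i\in H}\mathbf 1_{B_i}$. By Lemma 9(a), pairs in $H$ that are not near are separated at layer $K$. Lemma 8(c) therefore gives

$$\mathbb E[X^2\mid\mathcal F_K]\le C(|H|\lambda_1^{K-m})^2+Q\le C(|H|\lambda_1^{K-m})^2 .$$

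By (D1) and Paley–Zygmund, with conditional probability at least $c$,

$$X\ge cM\lambda_1^{-m}\ge e^{\chi L-C\ell^7}.$$

Apply Lemma 11 to the $M$ intervals between consecutive points $x_i$. Outside probability $CMLe^{-cn}$, the crossing $I$ has at least $X$ descendants at layer $m+K$.

*Step 5: repetition.* If $I$ does not pass, restart with its leftmost descendant at layer $K$. Make up to $\lceil\ell^5\rceil$ attempts. With probability at least $c$, one of them passes. The first pass is a stopping time, so Steps 3 and 4 apply to it, and they finish by layer $L$.

Lemma 11 carries each of the resulting crossings, at most $M$ in number, to layer $L$. All uses of that lemma fail with total probability $e^{O(\ell^9)}e^{-cn}=o(1)$. ∎

### D.3 Splitting with high probability

Define

$$\Gamma(I,L)=\min\big\{\chi,\ L^{-1}\log\max(1,N(I,L))\big\}.$$

For an integer $j\ge1$, let

$$e(j)=\liminf_{n\to\infty}\ \inf\ \mathbb E\,\Gamma(I,j\lceil\ell^8\rceil),$$

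where the infimum is over runs and initial crossings.

**Lemma 13.** We have $\sup_je(j)=\chi$. Moreover, there is $c>0$, independent of $\mu$, with the following property. For each $j$ and $\varepsilon>0$ there is an integer $j'$ such that, for large $n$,

$$\mathbb P\big(\Gamma(I,L)\ge e(j)-\varepsilon\big)\ge1-\varepsilon\qquad\text{whenever }j'\lceil\ell^8\rceil\le L\le e^{cn}.\tag{D2}$$

*Proof.* We first prove (D2), and may assume $e(j)>\varepsilon$. Cut the run into blocks of length $j\lceil\ell^8\rceil$, with one shorter final block if needed. Form a *line of descent* $I=I_0\supset I_1\supset\cdots$ by choosing $I_{i+1}$ uniformly among the $N_i$ descendants of $I_i$ at the end of the next block. By Lemma 11, the line reaches layer $L$ with probability $1-o(1)$, provided $c$ is small.

Each full block has a value of $\Gamma$ in $[0,\chi]$, with conditional mean at least $e(j)-o(1)$. We assign the value $\chi$ to any blocks after the line has ended. By the Azuma–Hoeffding inequality, if $j'$ is large, then with probability at least $1-\varepsilon/2$ the line reaches layer $L$ and

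$$\prod_iN_i\ge2e^{(e(j)-\varepsilon)L}.$$

By Markov's inequality, with probability at least $1-\varepsilon$ over the weights, such lines have total conditional probability at least $1/2$. Given the weights, a particular line has probability $\prod_iN_i^{-1}$. Distinct lines end in distinct crossings. So there are at least $e^{(e(j)-\varepsilon)L}$ descendants, which is (D2).

Now take $L=j'\lceil\ell^8\rceil$. For large $n$, both (D2) and Lemma 12 apply. Integrating the tail of $\Gamma$ gives

$$e(j')\ge e(j)+p_0\big(\chi-e(j)\big)-C\varepsilon .$$

Hence $e_*=\sup_je(j)$ satisfies $e_*\ge e_*+p_0(\chi-e_*)$. Since $e_*\le\chi$, we conclude that $e_*=\chi$. ∎

*Proof of Theorem 5.* The ray contains a crossing at layer 0, since $q_0(x)=\sigma^2\|x\|^2$. Choose $\mu$ close to $\sqrt{\lambda_3}$, and $j$ with $e(j)$ close to $\chi$. For any fixed $j'$, we have $\log^9n\ge j'\lceil\ell^8\rceil$ for large $n$. So (D2) applies with arbitrarily small error. ∎

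## E The lower bound

Assume (W). Take $s=0$ if $\alpha=1$, and any $s\in(0,1-\alpha)$ otherwise. Write $\mathcal H^s$ for Hausdorff measure.

**Lemma 14.** Let $I_0$ be an $\mathcal F_{l_0}$-measurable crossing at layer $l_0$ on a fixed ray. As $l_0\to\infty$, uniformly over the ray and the crossing,

$$\mathbb P\big(\mathcal H^s(\mathcal P_\partial\cap I_0)>0\mid\mathcal F_{l_0}\big)\ge1-o(1).$$

*Proof.* If $\alpha<1$, choose $\mu$, $\chi'<\chi$ and $\Lambda'>\Lambda$ with $\chi'/\log\Lambda'>s$. By Lemma 13, choose $j$ with $e(j)>\chi'$. If $\alpha=1$, take $j=1$.

Set $l_{i+1}=l_i+j\lceil\log^8n_{l_i}\rceil$, and form a line of descent $(I_i)$ at these layers. Call the line *successful* if it never ends and each $I_i$ has one endpoint in $\mathcal V$ and the other in $\mathcal E$. By Lemmas 6(a) and 11, the probability of failure is at most

$$C\sum_{l>l_0}l\,e^{-cn_l}=o(1).$$

Here we used $n_l/\log l\to\infty$.

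For a successful line, $\bigcap_iI_i$ is a nonempty interval in $\mathcal P$. Almost surely $\dim(\mathcal P\cap\mathcal R)<1$, so this interval is a single point. It is the limit of both sequences of endpoints, and therefore lies in $\mathcal P_\partial$. This settles the case $\alpha=1$.

Suppose $\alpha<1$. Since $l_{i+1}-l_i=O(\log^8l_i)$, we have $\sum_i(l_{i+1}-l_i)^2/l_{i+1}^2<\infty$. Apply the martingale strong law to the values of $\Gamma$, weighted by block length. Almost surely on success,

$$\prod_{k<i}N_k\ge e^{\chi'l_i}\qquad\text{for all large }i.\tag{E1}$$

Next, almost surely, all descendants of $I_0$ at large layers $L$ have length at least $(\Lambda')^{-L}$. Indeed, a shorter descendant would lie in a ball of radius $(\Lambda')^{-L}$ centred on the grid $(\Lambda')^{-L}\mathbb Z$. The image of that ball under $h_L$ would have diameter at least $\sqrt{3q_*/2}-\sqrt{q_*/2}$. Lemma 10, with $d=1$ and a smaller $\zeta$, excludes this by a union bound and Borel–Cantelli.

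With conditional probability $1-o(1)$, the weights give successful lines positive probability. Fix such weights. For some $i_0$, the successful lines that satisfy (E1) for all $i\ge i_0$ still have positive probability. Let $\nu$ be the law of the limit point restricted to these lines. It is a nonzero measure on $\mathcal P_\partial\cap I_0$.

For large $i$, an interval of length $t\in\big((\Lambda')^{-l_{i+1}},(\Lambda')^{-l_i}\big]$ meets at most three descendants at layer $l_i$. By (E1), its $\nu$-mass is at most $3e^{-\chi'l_i}$. Since $l_{i+1}/l_i\to1$, this is at most $Ct^s$. Summing over any cover gives $\mathcal H^s(\mathcal P_\partial\cap I_0)>0$. ∎

*Proof of Theorem 2(b) and (c).* Since $q_l(0)=0$, a ray contains a crossing at layer $l$ as soon as it contains a point with $u_l>\eta$. If the ray meets $\mathcal E$, this holds for all large $l$. Apply Lemma 14 to the first crossing and let $l\to\infty$. Together with the upper bound, this proves (c), and also (b) for $d=1$.

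For $d\ge2$, let $\Omega_l\subset S^{d-1}$ be the set of directions whose rays contain a point with $u_l>\eta$. It is open and $\mathcal F_l$-measurable. Suppose it is nonempty. By Lemma 14 and Fubini's theorem, the expected fraction of directions in $\Omega_l$ whose rays satisfy $\mathcal H^s(\mathcal P_\partial\cap\mathcal R)>0$ is $1-o(1)$. If $\mathcal E\neq\emptyset$, then $\Omega_l\ne\emptyset$ for all large $l$. So, almost surely on this event, such directions have positive measure.

Eilenberg's inequality (Mattila 1995, Theorem 7.7) implies that if $f:X\to S^{d-1}$ is Lipschitz and $\mathcal H^{d-1+s}(X)=0$, then almost every fibre of $f$ is $\mathcal H^s$-null. Apply this to $f(x)=x/\|x\|$ on the intersections of $\mathcal P_\partial$ with annuli. It gives $\dim\mathcal P_\partial\ge d-1+s$. Taking the supremum over $s$ and using part (a) proves (b).

It remains to bound the probability that a given ray meets $\mathcal E$. The ReLU network with the same weights is nonzero on the ray through layer $l$ with probability $\prod_{k\le l}(1-2^{-n_k})$. Since $\psi(z)-\max(z,0)$ is bounded, $q_l$ is then unbounded on the ray. By Lemma 6(a), the first point with $u_l=\eta$ explodes with conditional probability $1-o(1)$. Letting $l\to\infty$ gives the stated product, which is positive by (W). ∎
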